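\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\de}{\mathrm d}
\newcommand{\SE}{\mathrm{SE}(2)}
\DeclareMathOperator{\sign}{sign}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}

\title[Common gaits for length-changing microswimmers]{Common gaits for two-link microswimmers with different length-change mechanisms}
\author{Claude}
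\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The links of a planar two-link swimmer can change length through many mechanisms, which give the same outline but different motions. We determine, in Resistive Force Theory, what one gait can do to all of them at once. The swimmer controls its opening angle and one variable that changes the ratio of the two lengths. A mechanism is any bounded axial motion of the material driven by this variable, and is identified by its mean on each link. Every mechanism is shown to be gait controllable for every drag ratio, with exactly one exception, at isotropic drag. For drag ratios in $(1,2]$, one gait takes finitely many distinct, non-interacting swimmers to independently prescribed locations, and we find all the constraints on their rotations. One gait also realizes a given displacement, to any accuracy, uniformly over a bounded set of mechanisms and a compact set of such ratios. The error cannot be removed: under anisotropic drag, a gait whose displacement does not depend on the mechanism produces no displacement.
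\end{abstract}

\maketitle

\section{Introduction}

Two rigid rods joined by a hinge cannot swim at low Reynolds number: this is Purcell's Scallop Theorem \cite{Purcell}. One remedy is to let the rods change length. Unlike a change of angle, however, a change of length does not tell us how the material moves. A link may stretch, grow at its tip, be fed through the hinge, or unfold like a telescope. An observer who sees only the outline cannot tell these apart, but the viscous forces are different.

Gidoni, Morandotti, and Zoppello \cite{GMZ} studied these four mechanisms in Resistive Force Theory \cite{GH}. They introduced \emph{gait controllability}, the ability to reach every position by a closed loop of shapes, and proved it for each model by a separate computation of Lie brackets. Three of their models use three controls. Except for growth at the tip, their theorems assume that the ratio $\kappa=C_\perp/C_\parallel$ of the drag coefficients lies in the physical range $(1,2]$.

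Swimmers with the same outline can perform the same gait, and this suggests a question: \emph{what can a single gait do to swimmers with different mechanisms?} We may wish to exploit the differences, and send each swimmer to its own destination with one broadcast signal. We may instead wish to suppress them, and steer a swimmer without knowing how its links are built.

We answer both versions for planar swimmers with two controls. One acts on the opening angle. The other acts on a variable $q$ that determines the two lengths, whose ratio is assumed to have non-zero derivative in $q$. The material moves along the links at a rate proportional to $\dot q$, by a law that does not involve the angle. Only the mean of this motion on each link enters the dynamics, so a \emph{mechanism} is a pair $m=(m_1,m_2)$ of bounded measurable functions of $q$, and a \emph{swimmer} is a pair $(\kappa,m)$. Different swimmers do not interact. The following results hold however small the range of admissible shapes is.

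\begin{enumerate}
\item Among all $\kappa>0$ and all mechanisms, exactly one swimmer fails to be gait controllable (Theorem~\ref{th:one}).
\item Finitely many distinct swimmers with $\kappa\in(1,2]$ can be taken by one gait to arbitrary, independently chosen locations. Their rotations can be prescribed as well, with a single restriction: at fixed $\kappa$, they must satisfy every affine relation that the mechanisms satisfy (Theorem~\ref{th:finite}).
\item The same description holds, up to an arbitrarily small uniform error, for a compact set of ratios in $(1,2]$ and a weakly$^*$ compact convex set of mechanisms (Theorem~\ref{th:uniform}). In particular, one gait gives nearly the same prescribed displacement to a whole ball of mechanisms in $L^\infty$.
\item If $\kappa\neq1$ and a gait gives \emph{exactly} the same rigid displacement to all the mechanisms in a ball, that displacement is the identity (Theorem~\ref{th:scallop}). In this sense the Scallop Theorem returns when the mechanism is unknown.
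\end{enumerate}

Besides \cite{GMZ}, the closest works on the mechanical side are those of Pak and Lauga \cite{PL}, who showed that extensible filaments can swim under isotropic drag, and of Ishimoto, Herault, and Moreau \cite{IHM}. The latter computed the connection of two stretching two-link swimmers with two controls. They also proved that, under isotropic drag, a uniformly stretching filament cannot move its centroid. This conservation law is the exception in (1); what we add is that there is no other. Elastic filaments of variable length are studied in \cite{MNHI}.

Steering a family of systems with one input is the subject of ensemble control \cite{LK}. Agrachev, Baryshnikov, and Sarychev \cite{ABS} proved that generic finite driftless ensembles are controllable, and gave a Lie-algebraic condition for approximate steering, in $L^1$, of a continuum. Our family is not generic, and the relations in (2) prevent its brackets from spanning a dense subspace. Becker and Bretl \cite{BB} found that unicycles with one unknown scalar gain can be steered in location but not in heading. The way we pass from rotations to translations in Section~\ref{sec:control} is close to their idea, and the Stone--Weierstrass theorem is a standard tool in this area, see, e.g., \cite{Chen}. Independent steering of externally driven magnetic swimmers is studied in \cite{AK}. We know of no earlier result on common gaits for different length-change mechanisms.

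Since a mechanism is an arbitrary function, no determinant evaluated at one shape can settle these questions. We use instead the analytic dependence of the equations on the angle and on the lengths. Averaging over the angle eliminates the mechanism, and continuation to a vanishing link or to two equal links makes the remaining computations explicit.

Section~\ref{sec:control} gives a criterion for steering a family of planar locomotors with one gait. Section~\ref{sec:mechanics} derives the equations of motion for a general mechanism. The four theorems are proved in Section~\ref{sec:results}, and Section~\ref{sec:discussion} applies them to the models of \cite{GMZ} and examines the hypotheses.

\section{Simultaneous gait controllability}\label{sec:control}

We identify the plane with $\CC$ and describe a position by $g=(h,\theta)$, where $h\in\CC$ is the location and $\theta\in\R$ is the orientation. The product
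\[
(h,\theta)(h',\theta')=(h+e^{i\theta}h',\theta+\theta')
\]
makes $G=\CC\rtimes\R$ the universal cover of $\SE$, acting on the plane by $gp=h+e^{i\theta}p$. We call the elements $(z,0)$ \emph{translations}. Every commutator is a translation, and
\begin{equation}\label{conj}
(h,\theta)(z,0)(h,\theta)^{-1}=(e^{i\theta}z,0).
\end{equation}

The shape $s$ ranges in a rectangle $\cS$ and its velocity is the control, so that bounded controls correspond to Lipschitz paths in $\cS$. We fix an arbitrary $s^\star\in\cS$. A \emph{gait} is a Lipschitz path $\gamma\colon[0,1]\to\cS$ that starts and ends at $s^\star$.

Consider a family of systems $\dot g=g\,\xi^x(s)\dot s$, indexed by the points $x$ of a non-empty compact metrizable space $X$. The \emph{displacement}
\[
\Delta_\gamma(x)=(h_\gamma(x),\theta_\gamma(x))
\]
is the final position of system $x$ when it performs $\gamma$ starting from the identity. We assume that each $\Delta_\gamma$ is continuous on $X$. Concatenating gaits multiplies displacements and reversing a gait inverts them. Hence the maps $\Delta_\gamma$ form a subgroup $\Gamma(X)$ of $C(X;G)$, and the maps $\theta_\gamma$ form an additive subgroup $\Theta(X)$ of $C(X;\R)$. Both spaces carry the uniform topology.

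\begin{definition}
A map in $C(X;G)$ is \emph{reachable} if it belongs to $\Gamma(X)$, and \emph{approximately reachable} if it belongs to the closure of $\Gamma(X)$. A single system $x$ is \emph{gait controllable} if $\Gamma(\{x\})=G$ for every choice of $s^\star$.
\end{definition}

The last notion is that of \cite{GMZ}, with the number of complete turns also prescribed. As the shape is controlled directly, it implies total controllability, that is, controllability of the pair $(s,g)$: first perform a suitable gait, then move to the final shape.

Let $\cB(X)$ be the closed linear span of the velocity vectors of all $C^1$ curves in $C(X;\R)$, defined on open intervals, that take their values in $\Theta(X)$.

\begin{proposition}\label{prop:criterion}
Assume that $\cB(X)$ contains the constants and separates the points of $X$, and that $\Gamma(\{x\})$ is non-abelian for every $x\in X$. Then every $(h,\theta)$ with $h\in C(X;\CC)$ and $\theta\in\cB(X)$ is approximately reachable. If $X$ is finite, it is reachable.
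\end{proposition}

\begin{proof}
If $\vartheta$ is a $C^1$ curve in $\Theta(X)$ and $u\in\R$, then $n(\vartheta(\phi+u/n)-\vartheta(\phi))$ belongs to $\Theta(X)$ and tends to $u\vartheta'(\phi)$. Hence $\cB(X)\subset\overline{\Theta(X)}$. If $X$ is finite, choose a basis of $\cB(X)$ made of velocities $\vartheta_k'(\phi_k)$. The map
\[
(u_k)\mapsto\sum_k\big(\vartheta_k(\phi_k+u_k)-\vartheta_k(\phi_k)\big)
\]
takes values in $\Theta(X)\cap\cB(X)$. By the inverse function theorem its image contains a neighborhood of $0$ in $\cB(X)$, so that $\cB(X)\subset\Theta(X)$.

Let $\Lambda=\Gamma(X)$ if $X$ is finite and $\Lambda=\overline{\Gamma(X)}$ otherwise, and let $\cT=\{z:(z,0)\in\Lambda\}$. By \eqref{conj}, the additive group $\cT$ is stable under multiplication by finite sums of functions $e^{i\theta}$ with $\theta\in\cB(X)$. These sums form a complex algebra, because $\cB(X)$ contains the constants and every complex number is a finite sum of numbers of modulus one. The algebra is unital, is closed under conjugation, and separates points. It is therefore dense in $C(X;\CC)$, and equal to it if $X$ is finite. In both cases $\cT$ is an ideal of $C(X;\CC)$.

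For each $x$, the commutator of two suitable gaits gives $z\in\cT$ with $z(x)\neq0$. By compactness, a finite sum $\sum|z_k|^2\in\cT$ has no zeros, so $\cT=C(X;\CC)$. Thus $\Lambda$ contains $C(X;\CC)\times\Theta(X)$, and the first paragraph completes the proof.
\end{proof}

\section{General mechanisms: mechanics}\label{sec:mechanics}

Let $J\subset(0,2\pi)$ and $I\subset\R$ be compact intervals with non-empty interior, and let $\cS=J\times I$. In the shape $s=(\phi,q)$ the links form the angle $\phi$ and have lengths $a(q)$ and $b(q)$. Throughout the paper we assume that
\begin{equation}\label{H}
a,b\in C^1(I;(0,+\infty)),\qquad r\coloneqq a/b\quad\text{satisfies}\quad r'\neq0\ \text{ on }I.
\end{equation}
For instance, one length may be constant, or the sum of the two may be. The hinge is at $h$ and the first link has direction $e^{i\theta}$. In the frame of this link, the tangents to the links are $e_1=1$ and $e_2=e^{i\phi}$, and the normals are $n_j=ie_j$. In the notation of \cite{GMZ}, $\phi=2\sigma$.

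On link $j$, the material that touches the fluid at distance $\eta$ from the hinge moves away from the hinge with speed $w_j(\eta,q)\dot q$. Let $m_j(q)$ be the mean of $w_j(\cdot,q)$ over the link.

\begin{definition}
A \emph{mechanism} is an element $m=(m_1,m_2)$ of $\cM\coloneqq L^\infty(I;\R^2)$. A \emph{swimmer} is a pair $(\kappa,m)\in(0,+\infty)\times\cM$, where $\kappa=C_\perp/C_\parallel$.
\end{definition}

We set
\[
\rho=\frac1\kappa,\qquad \lambda=\kappa+\frac4\kappa-5=\frac{(1-\rho)(1-4\rho)}{\rho}.
\]
The function $\kappa\mapsto\lambda$ has range $[-1,+\infty)$ and is injective on $(0,2]$.

Let $(V,\Omega)=(e^{-i\theta}\dot h,\dot\theta)$. In the moving frame, the material velocities on the two links are
\[
v=V+w_1\dot q\,e_1+\eta\Omega n_1,\qquad v=V+w_2\dot q\,e_2+\eta(\Omega+\dot\phi)n_2 .
\]
In Resistive Force Theory the force per unit length on link $j$ is $-C_\perp[\rho(v\cdot e_j)e_j+(v\cdot n_j)n_j]$. The total force and the total torque about the hinge vanish when
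\begin{equation}\label{balance}
\cR\begin{pmatrix}V\\ \Omega\end{pmatrix}
=-\begin{pmatrix}b^2n_2/2\\ b^3/3\end{pmatrix}\dot\phi
-\begin{pmatrix}\rho ae_1\\0\end{pmatrix}m_1\dot q
-\begin{pmatrix}\rho be_2\\0\end{pmatrix}m_2\dot q ,
\end{equation}
where
\begin{gather*}
\cR=\begin{pmatrix}A&d\\ d^\top&(a^3+b^3)/3\end{pmatrix},\qquad d=\frac{a^2n_1+b^2n_2}{2},\\
A=\rho(a+b)\,\mathrm{Id}+(1-\rho)(a\,n_1\otimes n_1+b\,n_2\otimes n_2).
\end{gather*}
The quadratic form of $\cR$ is proportional to the power dissipated by a rigid motion. Hence $\cR$ is positive definite for all $a,b,\kappa>0$ and all $\phi\in\R$.

\subsection{The control system}
Solving \eqref{balance}, we obtain
\begin{equation}\label{system}
g^{-1}\dot g=(V,\Omega)=\xi_0\,\dot\phi+(m_1\xi_1+m_2\xi_2)\,\dot q,\qquad \xi_j=(V_j,\Omega_j)\in\CC\times\R .
\end{equation}
The fields $\xi_j$ do not depend on $m$. They are analytic in $(\phi,a,b,\kappa)\in\R\times(0,+\infty)^3$ and rational in $e^{i\phi}$. We write
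\[
\omega=(\Omega_1,\Omega_2)^\top,\qquad (V_m,\Omega_m)=m_1\xi_1+m_2\xi_2 .
\]

Along a Lipschitz path, $m(q)\dot q$ is the derivative of the Lipschitz function $M\circ q$, where $M$ is a primitive of $m$. Thus \eqref{system} is solved by two quadratures, first for $\theta$ and then for $h$. In particular,
\begin{equation}\label{affine}
\text{$m\mapsto\theta_\gamma(\kappa,m)$ is affine for every gait $\gamma$ and every $\kappa$.}
\end{equation}

Unless otherwise stated, $\cM$ carries the weak$^*$ topology. Its compact subsets are bounded and metrizable, and its closed balls are compact. The next lemma shows that Section~\ref{sec:control} applies to every compact set of swimmers.

\begin{lemma}\label{lem:cont}
Let $\gamma_n\to\gamma$ uniformly, with bounded Lipschitz constants, and let $(\kappa_n,m^n)\to(\kappa,m)$. Then $\Delta_{\gamma_n}(\kappa_n,m^n)\to\Delta_\gamma(\kappa,m)$.
\end{lemma}

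\begin{proof}
The primitives $M^n$ that vanish at $\min I$ are equi-Lipschitz and converge uniformly. Hence $\dot\phi_n$ and $m^n(q_n)\dot q_n$ converge weakly$^*$ in $L^\infty(0,1)$ to $\dot\phi$ and $m(q)\dot q$, while their coefficients in \eqref{system} converge uniformly. So $\theta_n\to\theta$ pointwise, and uniformly because these functions are equi-Lipschitz. The same argument then applies to $\dot h_n=e^{i\theta_n}V$.
\end{proof}

\begin{lemma}\label{lem:formulas}
Let $P=a^4+4a^3b+4ab^3+b^4$, $Q=ab(a^2-ab+b^2)$, and
\[
D=P-6a^2b^2\cos\phi+\lambda Q\sin^2\phi .
\]
Then $12\det\cR=\rho(a+b)D$, so that $D>0$, and
\begin{gather}
\Omega_0=-1+\frac{a^2}{D}\Big(a^2+4ab-3b^2\cos\phi+\frac{\lambda a^2b}{a+b}\sin^2\phi\Big),\label{Omega0}\\
\omega=\frac{6ab\sin\phi}{(a+b)D}\,N\begin{pmatrix}1\\ \cos\phi\end{pmatrix},\qquad
N=\begin{pmatrix}-b(a+\rho b)&(1-\rho)a^2\\ a(b+\rho a)&-(1-\rho)b^2\end{pmatrix}.\label{omega}
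\end{gather}
The matrix $N$ is invertible if $\kappa\neq1$ and $a\neq b$.
\end{lemma}

\begin{proof}
The adjugate of $A$ is $A^\sharp=\rho(a+b)\,\mathrm{Id}+(1-\rho)(a\,e_1\otimes e_1+b\,e_2\otimes e_2)$. Using $2d\cdot e_1=-b^2\sin\phi$ and $2d\cdot e_2=a^2\sin\phi$, we find
\begin{align*}
\det A&=\rho(a+b)^2+(1-\rho)^2ab\sin^2\phi,\\
4d\cdot A^\sharp d&=\rho(a+b)(a^4+b^4+2a^2b^2\cos\phi)+(1-\rho)ab(a^3+b^3)\sin^2\phi,\\
2d\cdot A^\sharp n_2&=\rho(a+b)(a^2\cos\phi+b^2)+(1-\rho)ab^2\sin^2\phi,\\
2d\cdot A^\sharp e_1&=b\sin\phi\,\big[-b(a+\rho b)+(1-\rho)a^2\cos\phi\big],\\
2d\cdot A^\sharp e_2&=a\sin\phi\,\big[a(b+\rho a)-(1-\rho)b^2\cos\phi\big].
\end{align*}
Now $\det\cR=\frac13(a^3+b^3)\det A-d\cdot A^\sharp d$, and the solution of $\cR(V,\Omega)^\top=-(f,\tau)^\top$ satisfies $\Omega\det\cR=d\cdot A^\sharp f-\tau\det A$. Substitution gives the formulas. Finally,
\[
\det N=(1-\rho)(b^2-a^2)\big(ab+\rho(a^2+b^2)\big).\qedhere
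\]
\end{proof}

\subsection{Averaging over the opening angle}
By \eqref{Omega0}, the mean of $\Omega_0$ over $\phi\in[0,2\pi]$ depends only on $r$ and $\lambda$. We denote it by $\overline\Omega(r,\lambda)$. The average involves angles outside $J$, but these enter only through analytic continuation. All measures below are finite signed Borel measures.

\begin{lemma}\label{lem:mean}
Let $\nu$ be a compactly supported measure on $[-1,+\infty)$. If $r\mapsto\int\overline\Omega(r,\lambda)\,\de\nu(\lambda)$ is constant on a non-empty open subinterval of $(0,+\infty)$, then $\nu=0$. In particular, each analytic function $\overline\Omega(\cdot,\lambda)$ is non-constant.
\end{lemma}

\begin{proof}
Take $(a,b)=(r,1)$ and put $z=\lambda r$. Then
\[
1+\Omega_0=\frac{-3r^2\cos\phi+r^3\big(4+r+\frac{z}{1+r}\sin^2\phi\big)}{E-6r^2\cos\phi},
\]
where $E=1+4r+4r^3+r^4+z(1-r+r^2)\sin^2\phi$. Since $E$ is $\pi$-periodic in $\phi$, the functions
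\[
\frac{\cos\phi}{E-6r^2\cos\phi}\qquad\text{and}\qquad\frac{6r^2\cos^2\phi}{E^2-36r^4\cos^2\phi}
\]
have the same mean. Therefore $\overline\Omega(r,\lambda)=-1+r^3H(r,\lambda r)$, with $H$ analytic near $(0,0)$ and
\[
H(0,z)=\frac1{2\pi}\int_0^{2\pi}\frac{4+z\sin^2\phi}{1+z\sin^2\phi}\,\de\phi=1+\frac{3}{\sqrt{1+z}} .
\]
No Taylor coefficient of $H(0,\cdot)$ vanishes. Hence, for every $n\geq0$, the coefficient of $r^{n+3}$ in $\overline\Omega$ is a polynomial in $\lambda$ of degree exactly $n$.

The denominator $D$ is positive for all $r\geq0$, so the integral in the statement is analytic on $[0,+\infty)$, and thus constant there. Expanding at $r=0$, we see that $\nu$ annihilates all polynomials. Hence $\nu=0$.
\end{proof}

\begin{lemma}\label{lem:rect}
Let $X$ be a compact set of swimmers and let $\nu$ be a measure on $X$ that annihilates $\cB(X)$. Then the push-forward of $\nu$ under $(\kappa,m)\mapsto\lambda$ vanishes, and
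\begin{equation}\label{rect}
\int_X\int_{q_0}^{q_1}m(q)\cdot\omega(\phi,q;\kappa)\,\de q\,\de\nu(\kappa,m)=0\qquad\text{for all }\phi\in\R,\ q_0,q_1\in I.
\end{equation}
\end{lemma}

\begin{proof}
Let $s^\star=(\phi^\star,q^\star)$. For $\phi\in J$, consider the polygonal gait with vertices
\[
s^\star,\quad(\phi^\star,q_0),\quad(\phi,q_0),\quad(\phi,q_1),\quad(\phi^\star,q_1),\quad s^\star .
\]
As a function of $\phi$, its rotation is a $C^1$ curve in $C(X;\R)$, with velocity
\[
\beta(\phi)=\Omega_0(\phi,q_0)-\Omega_0(\phi,q_1)+\partial_\phi\int_{q_0}^{q_1}m\cdot\omega(\phi,q)\,\de q .
\]
So $\int_X\beta(\phi)\,\de\nu=0$ in the interior of $J$. Since $\kappa$ and $q$ range in compact sets and $m$ is uniformly bounded, this integral is analytic in $\phi\in\R$, and it vanishes identically.

Averaging over a period removes the last term of $\beta$ and shows that $\int_X\overline\Omega(r(q),\lambda)\,\de\nu$ does not depend on $q$. By \eqref{H} and Lemma~\ref{lem:mean}, the push-forward of $\nu$ vanishes. The terms containing $\Omega_0$ depend on the swimmer only through $\lambda$, so they integrate to zero. Consequently the left-hand side of \eqref{rect} is constant in $\phi$, and it is zero at $\phi=0$ by \eqref{omega}.
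\end{proof}

\section{One, many, and unknown mechanisms}\label{sec:results}

\subsection{One swimmer}
Suppose that the whole filament stretches uniformly while the hinge slides along it. The distance of each material point from a tip then changes at the relative rate $(a+b)'/(a+b)$, and the corresponding mechanism is
\begin{equation}\label{mu}
m^{\mathrm u}=(a',b')-\frac{(a+b)'}{2(a+b)}\,(a,b).
\end{equation}

\begin{theorem}\label{th:one}
Assume \eqref{H}. Every swimmer $(\kappa,m)\neq(1,m^{\mathrm u})$ is gait controllable, and hence totally controllable. The swimmer $(1,m^{\mathrm u})$ is not, because its centroid never moves.
\end{theorem}

\begin{proof}
Let $X=\{(\kappa,m)\}$. By Lemma~\ref{lem:rect}, no non-zero measure on $X$ annihilates $\cB(X)$, so $\cB(X)=\R$. By Proposition~\ref{prop:criterion}, $\Gamma(X)=G$ unless $\Gamma(X)$ is abelian. We assume that it is abelian and show that $(\kappa,m)=(1,m^{\mathrm u})$.

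\emph{Step 1: there is a stationary point.} The first paragraph of the proof of Proposition~\ref{prop:criterion} gives $\Theta(X)=\R$, so $\Gamma(X)$ contains a half-turn. By commutativity, its unique fixed point $p^\star$ is fixed by all of $\Gamma(X)$. If a path of shapes from $s^\star$ to $s$ takes the identity to $g$, then $p(s)\coloneqq g^{-1}p^\star$ does not depend on the path. The function $p\colon\cS\to\CC$ is Lipschitz, and $h+e^{i\theta}p(s)$ is constant along every motion. Thus
\begin{align}
\partial_\phi p+i\Omega_0p+V_0&=0,\label{pphi}\\
\partial_qp+i\Omega_mp+V_m&=0,\label{pq}
\end{align}
where \eqref{pphi} holds everywhere, and \eqref{pq} holds, for each $\phi\in J$, at almost every $q$.

\emph{Step 2: this point is a rational function of $e^{i\phi}$.} Equation \eqref{pphi} extends $p(\cdot,q)$ analytically to $\R$. It also expresses $p(\phi,q)$ as an affine function of $p(\phi^\star,q)$, with coefficients analytic in $(\phi,a,b)$. So, at each $q$ where $p(\phi^\star,\cdot)$ is differentiable, $\partial_qp$ exists for all $\phi$, is analytic in $\phi$, and the mixed derivatives agree. For almost every $q$, equation \eqref{pq} holds at all rational $\phi\in J$, and hence on $J$. Cross-differentiation gives
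\[
i(\partial_\phi\Omega_m-\partial_q\Omega_0)\,p=\partial_qV_0-\partial_\phi V_m+i(\Omega_mV_0-\Omega_0V_m).
\]
All coefficients here are rational in $e^{i\phi}$. The mean of $\partial_\phi\Omega_m-\partial_q\Omega_0$ over a period is $-r'(q)\,\partial_r\overline\Omega(r(q),\lambda)$. By \eqref{H} and Lemma~\ref{lem:mean}, it vanishes for only finitely many $q$. Hence $p(\cdot,q)$ is rational in $e^{i\phi}$ for almost every $q$.

\emph{Step 3: $\kappa=1$.} Suppose that $\kappa\neq1$. The functions $\Omega_0$ and $V_0$ are homogeneous in $(a,b)$, of degrees $0$ and $1$. By Step 2, equation \eqref{pphi} with $(a,b)=(r,1)$ has a solution rational in $e^{i\phi}$ for uncountably many $r$.

By Cramer's rule, $D\Omega_0$ and $DV_0$ are trigonometric polynomials, whose coefficients are rational in $r$ without poles in $(0,+\infty)$. A meromorphic solution of \eqref{pphi} can therefore have poles only at the complex zeros of $D$. So each of our solutions has the form $U/D^k$, where $U$ is a trigonometric polynomial of some degree $n$. One pair $(k,n)$ occurs for infinitely many $r$. For this pair, consider the equation
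\[
D\,\partial_\phi U-k(\partial_\phi D)U+i(D\Omega_0)U+\alpha D^k(DV_0)=0 .
\]
It is a finite homogeneous linear system for $\alpha\in\CC$ and the $2n+1$ coefficients of $U$, and it has a non-zero solution, with $\alpha=1$, for infinitely many $r$. Its minors of order $2n+2$ are rational in $r$, so they vanish identically. Hence there is a solution $(U,\alpha)\neq(0,0)$ also for $r=1$.

For $a=b=1$, formula \eqref{Omega0} gives $\Omega_0=-1/2$, and the force balance becomes $AV_0=(n_1-n_2)/4=\frac12\sin(\phi/2)e^{i\phi/2}$. The bisector $e^{i\phi/2}$ is an eigenvector of $A$ with eigenvalue $2(1-(1-\rho)\cos^2(\phi/2))$. Therefore
\[
\frac{\de}{\de\phi}\Big(e^{-i\phi/2}\frac{U}{D^k}\Big)=-\frac{\alpha\sin(\phi/2)}{4\big(1-(1-\rho)\cos^2(\phi/2)\big)} .
\]
Since $\rho\neq0,1$, if $\alpha\neq0$ the right-hand side has simple poles at the complex solutions of $\cos^2(\phi/2)=1/(1-\rho)$. The derivative of a meromorphic function has no simple poles, so $\alpha=0$. Then $U/D^k$ is a $2\pi$-periodic multiple of $e^{i\phi/2}$, so $U=0$. This is a contradiction.

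\emph{Step 4: $m=m^{\mathrm u}$.} In the moving frame, the centroid of the outline is
\[
p_c=\frac{a^2+b^2e^{i\phi}}{2(a+b)} .
\]
For $\kappa=1$ we have $A=(a+b)\,\mathrm{Id}$ and $d=i(a+b)p_c$, and the force balance gives
\begin{equation}\label{centroid}
V_0+i\Omega_0p_c=-\partial_\phi p_c,\qquad V_m+i\Omega_mp_c=-\frac{am_1+bm_2e^{i\phi}}{a+b}.
\end{equation}
So $p_c$ solves \eqref{pphi}. By Step 2, for almost every $q$ the difference $p-p_c$ is a $2\pi$-periodic solution of the homogeneous equation. It vanishes unless $\overline\Omega(r(q),\lambda)\in\mathbb Z$, which happens for only finitely many $q$. By continuity, $p=p_c$. By \eqref{centroid}, equation \eqref{pq} now reads
\[
\Big(\frac{a^2}{2(a+b)}\Big)'=\frac{am_1}{a+b},\qquad\Big(\frac{b^2}{2(a+b)}\Big)'=\frac{bm_2}{a+b},
\]
that is, $m=m^{\mathrm u}$. Conversely, for the swimmer $(1,m^{\mathrm u})$ the function $p_c$ solves \eqref{pphi} and \eqref{pq}, so $h+e^{i\theta}p_c$ is constant along every motion.
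\end{proof}

\subsection{Many swimmers}
Property \eqref{affine} restricts what a common gait can do. In the physical range of drag ratios it is the only restriction.

\begin{theorem}\label{th:finite}
Assume \eqref{H}. Let $(\kappa_j,m^j)\in(1,2]\times\cM$, for $j=1,\dots,n$, be pairwise distinct swimmers, and let $(h_j,\theta_j)\in G$. There is a gait $\gamma$ with $\Delta_\gamma(\kappa_j,m^j)=(h_j,\theta_j)$ for all $j$ if and only if $\sum_jc_j\theta_j=0$ for every $c\in\R^n$ such that
\begin{equation}\label{relations}
\sum_{j:\,\kappa_j=\kappa}c_j=0\quad\text{and}\quad\sum_{j:\,\kappa_j=\kappa}c_jm^j=0\qquad\text{for every }\kappa.
\end{equation}
In particular, the locations $h_j$ are unconstrained.
\end{theorem}

\begin{theorem}\label{th:uniform}
Assume \eqref{H}. Let $K\subset(1,2]$ be compact and let $\cK\subset\cM$ be convex and weakly$^*$ compact, both non-empty. A continuous map $(h,\theta)\colon K\times\cK\to G$ is approximately reachable if and only if $\theta(\kappa,\cdot)$ is affine for every $\kappa\in K$.
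\end{theorem}

Both theorems rest on the following description of the available rotations.

\begin{proposition}\label{prop:rot}
Let $X\subset(1,2]\times\cM$ be compact. Then $\cB(X)$ contains the functions
\begin{equation}\label{generators}
f(\kappa)\qquad\text{and}\qquad f(\kappa)\int_I\psi\cdot m\,\de q
\end{equation}
for all continuous $f\colon(1,2]\to\R$ and all $\psi\in L^1(I;\R^2)$.
\end{proposition}

\begin{proof}
By the Hahn--Banach and Riesz theorems, it suffices to show that a measure $\nu$ which annihilates $\cB(X)$ annihilates the functions \eqref{generators}. For $f(\kappa)$ this follows from Lemma~\ref{lem:rect}, since $\lambda$ is injective on $(1,2]$.

Extend each $m$ by zero outside $I$ and represent it, componentwise, by $m(q)=\limsup_n n\int_q^{q+1/n}m$. This is a bounded Borel function of $((\kappa,m),q)\in X\times I$. By \eqref{rect} and Fubini's theorem, for almost every $q$ we have
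\begin{equation}\label{pointwise}
\int_Xm(q)\cdot\omega(\phi,q;\kappa)\,\de\nu=0
\end{equation}
for all rational $\phi$, and hence for all $\phi$. Fix such a $q$ with $a(q)\neq b(q)$; by \eqref{H}, this excludes at most one more point. Set
\[
(B_0,B_1)=m(q)^\top N,\qquad F_j(z)=\int_X\frac{B_j}{1+\lambda z}\,\de\nu,\qquad z(u)=\frac{Q(1-u^2)}{P-6a^2b^2u}.
\]
By \eqref{omega}, with $u=\cos\phi$, equation \eqref{pointwise} becomes
\[
F_0(z(u))+uF_1(z(u))=0\qquad\text{for }u\in(-1,1).
\]
Since $P\geq10a^2b^2$, the function $z(u)$ is continuous on $[-1,1]$, positive inside, and zero at both ends. Each small positive value is thus attained at two different points $u$. It follows that $F_0(z)=F_1(z)=0$ for all small $z>0$.

Expanding at $z=0$, we get $\int_X\lambda^kB_j\,\de\nu=0$ for all $k\geq0$. Polynomials in $\lambda$ are dense in the continuous functions on any compact subset of $(1,2]$, so
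\[
\int_Xm(q)^\top N\,Y(\kappa)\,\de\nu=0\qquad\text{for every continuous }Y\colon(1,2]\to\R^2 .
\]
By Lemma~\ref{lem:formulas}, we may take for $Y$ the columns of $f(\kappa)N^{-1}$. This gives $\int_Xf(\kappa)m(q)\,\de\nu=0$ for almost every $q$. It remains to multiply by $\psi(q)$ and integrate over $I$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:finite} and~\ref{th:uniform}]
In both theorems, necessity follows from \eqref{affine}. For sufficiency, let $X$ be the given set of swimmers. The functions \eqref{generators} include the constants and separate the points of $X$. Each $\Gamma(\{x\})$ equals $G$ by Theorem~\ref{th:one}. By Propositions~\ref{prop:criterion} and~\ref{prop:rot}, we only have to show that the prescribed rotation lies in the closed span of \eqref{generators}.

If $X$ is finite, the vectors orthogonal to this span are exactly those satisfying \eqref{relations}. This proves Theorem~\ref{th:finite}.

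If $X=K\times\cK$, a partition of unity on $K$ approximates $\theta$ uniformly by finite sums $\sum_kf_k(\kappa)\theta(\kappa_k,m)$. On a compact convex subset of a locally convex space, every continuous affine function is a uniform limit of sums of a constant and a continuous linear functional \cite[Proposition~4.5]{Phelps}. The weakly$^*$ continuous linear functionals on $\cM$ are the maps $m\mapsto\int_I\psi\cdot m$ with $\psi\in L^1$. This proves Theorem~\ref{th:uniform}.
\end{proof}

\subsection{An unknown mechanism}
Theorem~\ref{th:uniform} applies in particular to constant targets. We now show that these cannot be reached exactly on an open set of mechanisms, even if the drag ratio is known.

\begin{theorem}[scallop theorem for an unknown mechanism]\label{th:scallop}
Assume \eqref{H} and let $\kappa\neq1$ be positive. Let $\gamma$ be a gait such that the image of $\Delta_\gamma(\kappa,m)$ in $\SE$ is the same for all $m$ in a non-empty norm-open subset of $\cM$. Then this image is the identity.
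\end{theorem}

The proof uses mechanisms concentrated near one value of $q$, in the manner of the needle variations of optimal control. They detect each passage of the gait through that value.

\begin{proof}
Along any line in $\cM$, the quadratures that solve \eqref{system} show that $h_\gamma$ and $e^{i\theta_\gamma}$ are entire functions of the parameter. Hence they are constant on all of $\cM$. Write $\gamma=(\phi,q)$, and let $(h(t),\theta(t))$ be the motion of the swimmer with $m=0$, starting from the identity.

We use the area formula for the Lipschitz function $q$, see \cite[Section~3.3]{EG}. For almost every $y\in I$, the set $q^{-1}(y)$ is finite, lies in $(0,1)$, and consists of points where $\dot q$ exists and is non-zero. Moreover, for bounded measurable $f$,
\begin{equation}\label{area}
\int_0^1f\dot q\,\de t=\int_I\ \sum_{t\in q^{-1}(y)}f(t)\sign\dot q(t)\,\de y .
\end{equation}
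Fix such a $y$ in the interior of $I$, with $a(y)\neq b(y)$. Let $t_1,\dots,t_n$ be its preimages, and set $\phi_j=\phi(t_j)$, $\epsilon_j=\sign\dot q(t_j)$, and
\[
W(\varphi,y)=\sum_{j:\,\phi_j=\varphi}\epsilon_je^{i\theta(t_j)} .
\]

\emph{Step 1: concentrated mechanisms.} Let $\chi\colon\R\to\R^2$ be a step function supported in $[0,1]$, and let $m^\delta(q)=\delta^{-1}\chi((q-y)/\delta)$. Let $k_j\colon\R\to G$ be equal to the identity on $(-\infty,0]$ and solve
\[
k_j^{-1}k_j'=\chi_1\,\xi_1(\phi_j,y)+\chi_2\,\xi_2(\phi_j,y).
\]
Choose $C$ with $C|\dot q(t_j)|>1$ for all $j$. For small $\delta$, the intervals $(t_j-C\delta,t_j+C\delta)$ are disjoint, and $|q-y|>\delta$ outside them. There, \eqref{system} for $m^\delta$ coincides with \eqref{system} for $m=0$.

On the $j$-th interval, drop the term $\xi_0\dot\phi$ and freeze $\xi_1,\xi_2$ at $(\phi_j,y)$. The right-hand side of \eqref{system} has $L^1$ norm $O(1)$ on this interval, and the modification changes it by $O(\delta)$ in $L^1$. By Gronwall's lemma, the increment of $g$ changes by $O(\delta)$. The modified equation is solved by $k_j((q(t)-y)/\delta)$, whose increment over the interval is $k_j(1)^{\epsilon_j}$. Hence, as $\delta\to0$, the displacement for $m^\delta$ converges to that of the motion with $m=0$ in which the factor $k_j(1)^{\epsilon_j}$ is inserted at each time $t_j$.

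\emph{Step 2: $W(\varphi,y)=0$ for $\varphi\neq\pi$.} Given $\zeta\in\R^2$ and $u>0$, choose $\chi$ with six steps so that
\[
k_j(1)=e^{\zeta_1\xi_1+\zeta_2\xi_2}\,\big(e^{u\xi_1}e^{u\xi_2}e^{-u\xi_1}e^{-u\xi_2}\big)\,e^{-\zeta_1\xi_1-\zeta_2\xi_2},
\]
with the fields evaluated at $(\phi_j,y)$. The commutator in brackets is the translation by
\[
\tau_u(\phi_j)=iu^2(\Omega_1V_2-\Omega_2V_1)+O(u^3).
\]
By \eqref{conj}, $k_j(1)$ is the translation by $e^{i\zeta\cdot\omega(\phi_j,y)}\tau_u(\phi_j)$. Inserting a translation by $z$ at time $t_j$ adds $e^{i\theta(t_j)}z$ to the final location. As the final location does not depend on the mechanism, Step 1 gives
\begin{equation}\label{characters}
\sum_{\varphi\in\{\phi_1,\dots,\phi_n\}}W(\varphi,y)\,\tau_u(\varphi)\,e^{i\zeta\cdot\omega(\varphi,y)}=0\qquad\text{for all }\zeta\in\R^2 .
\end{equation}

The map $\varphi\mapsto\omega(\varphi,y)$ is injective on $(0,2\pi)$. Indeed, $N$ is invertible, so by \eqref{omega} the vector $\omega$ vanishes only at $\varphi=\pi$, and elsewhere it determines $\cos\varphi$ and the sign of $\sin\varphi$. The exponentials in \eqref{characters} are therefore linearly independent, and $W(\varphi,y)\tau_u(\varphi)=0$ for each $\varphi$.

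If $\varphi\neq\pi$, then $e_1$ and $e_2$ are linearly independent, and by \eqref{balance} so are $\xi_1$ and $\xi_2$. Since $\omega\neq0$, we have
\[
(\Omega_1V_2-\Omega_2V_1,\,0)=\Omega_1\xi_2-\Omega_2\xi_1\neq0 .
\]
So $\tau_u(\varphi)\neq0$ for small $u$, and $W(\varphi,y)=0$.

\emph{Step 3: conclusion.} For $p_0\in\CC$, let $p\in C^1(\R\times I;\CC)$ solve \eqref{pphi} with $p(\pi,\cdot)\equiv p_0$. Along the motion with $m=0$,
\[
\frac{\de}{\de t}\big(h+e^{i\theta}p(\phi,q)\big)=e^{i\theta}\,\partial_qp(\phi,q)\,\dot q .
\]
By \eqref{area}, Step 2, and the identity $\partial_qp(\pi,\cdot)=0$,
\[
h(1)+e^{i\theta(1)}p(s^\star)-p(s^\star)=\int_I\sum_\varphi W(\varphi,y)\,\partial_qp(\varphi,y)\,\de y=0 .
\]
As $p_0$ ranges over $\CC$, so does $p(s^\star)$. The displacement thus fixes every point of the plane.
\end{proof}

\begin{corollary}\label{cor:robust}
Assume \eqref{H}. Let $K\subset(1,2]$ be compact and non-empty, $B>0$, and $(h^\bullet,\theta^\bullet)\in G$. For every $\varepsilon>0$ there is a gait $\gamma$ such that
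\[
|h_\gamma(\kappa,m)-h^\bullet|+|\theta_\gamma(\kappa,m)-\theta^\bullet|<\varepsilon\qquad\text{whenever }\kappa\in K,\ \|m\|_\infty\leq B .
\]
If $(h^\bullet,e^{i\theta^\bullet})\neq(0,1)$, the infimum of the lengths of such gaits tends to $+\infty$ as $\varepsilon\to0$.
\end{corollary}

\begin{proof}
The first claim is a case of Theorem~\ref{th:uniform}. If the second failed, we could find gaits of bounded length with errors tending to zero. Parametrized with constant speed, they have a uniformly convergent subsequence. By Lemma~\ref{lem:cont}, the limit gait has displacement $(h^\bullet,\theta^\bullet)$ on the whole ball, which contradicts Theorem~\ref{th:scallop}.
\end{proof}

\section{Examples and discussion}\label{sec:discussion}

The four models of \cite{GMZ} can all follow the outlines
\[
a(q)=q,\qquad b(q)=L-q ,
\]
which satisfy \eqref{H}. Let $L_0>0$ be the length of the outer section of a telescopic link, and let $I\subset(L_0,L-L_0)$. Relative to the hinge, the material of a growing link is at rest, that of a stretching link has a linear velocity profile, and that of a sliding link moves with the tip. In a telescopic link only the inner section moves with the tip. The mechanisms are therefore
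\[
m^{\mathrm{gr}}=(0,0),\quad m^{\mathrm{st}}=\Big(\frac12,-\frac12\Big),\quad m^{\mathrm{sl}}=(1,-1),\quad m^{\mathrm{te}}=\Big(1-\frac{L_0}{a},\,\frac{L_0}{b}-1\Big).
\]

\begin{corollary}
With the two controls $\dot\phi$ and $\dot q$, the growing, stretching, and telescopic swimmers are totally controllable for every $\kappa>0$, and the sliding swimmer is so exactly for $\kappa\neq1$. For a common $\kappa\in(1,2]$, four prescribed displacements of the four swimmers are produced by one gait if and only if
\[
2\theta^{\mathrm{st}}=\theta^{\mathrm{gr}}+\theta^{\mathrm{sl}} .
\]
\end{corollary}

\begin{proof}
Here $m^{\mathrm u}=m^{\mathrm{sl}}$, so the first claim is Theorem~\ref{th:one}. Since $m^{\mathrm{te}}$ is not constant, the only affine relation among the four mechanisms is $2m^{\mathrm{st}}=m^{\mathrm{gr}}+m^{\mathrm{sl}}$, up to a factor. Apply Theorem~\ref{th:finite}.
\end{proof}

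Two controls thus govern eleven of the twelve position variables of the four swimmers.

\begin{remark}[one active link suffices]
If the second link is rigid, then $b$ is constant and $m_2=0$, whereas $m^{\mathrm u}_2\neq0$ by \eqref{mu}. Hence a scallop with a single length-changing link is totally controllable, whatever the mechanism of that link and the drag ratio.
\end{remark}

\begin{remark}[the range of drag ratios is maximal]
Theorem~\ref{th:finite} fails on every interval strictly larger than $(1,2]$. For $\kappa=1$, formula \eqref{omega} shows that the rotation depends on $m$ only through $bm_1-am_2$, so the mechanisms $(0,0)$ and $(a,b)$ always turn by the same angle. Beyond $\kappa=2$ there is a different obstruction. Since $\lambda$ is invariant under $\kappa\mapsto4/\kappa$, formula \eqref{Omega0} shows that two growing swimmers with ratios $\kappa$ and $4/\kappa$ turn by the same angle in every gait. The slender limit $\kappa=2$ is the fixed point of this symmetry.
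\end{remark}

Some change of proportions, as required in \eqref{H}, is necessary in Theorem~\ref{th:one}: if $a/b$ is constant and $m=0$, then $\dot\theta=\Omega_0(\phi)\dot\phi$ and no gait turns the swimmer. In Theorem~\ref{th:scallop}, the openness assumption means that the mechanisms of both links are uncertain. When $a'$ and $b'$ have no zeros, it covers the natural class $m=(\mu_1a',\mu_2b')$ with $0\leq\mu_1,\mu_2\leq1$, in which the mean speed of the material lies between those of the hinge and of the tip. It does not cover the case where one link is known to be rigid. Finally, our existence proofs are not quantitative, and the rate at which the gaits of Corollary~\ref{cor:robust} must lengthen remains open.

\begin{thebibliography}{99}

\bibitem{ABS} A.~Agrachev, Yu.~Baryshnikov, and A.~Sarychev: \emph{Ensemble controllability by Lie algebraic methods}. ESAIM Control Optim. Calc. Var. \textbf{22}(4) (2016), 921--938.

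\bibitem{AK} L.~Amoudruz and P.~Koumoutsakos: \emph{Independent control and path planning of microswimmers with a uniform magnetic field}. arXiv:2101.10628 (2021).

\bibitem{BB} A.~Becker and T.~Bretl: \emph{Approximate steering of a unicycle under bounded model perturbation using ensemble control}. IEEE Trans. Robotics \textbf{28}(3) (2012), 580--591.

\bibitem{Chen} X.~Chen: \emph{Structure theory for ensemble controllability, observability, and duality}. arXiv:1804.10882 (2018).

\bibitem{EG} L.~C.~Evans and R.~F.~Gariepy: \emph{Measure theory and fine properties of functions}. CRC Press, Boca Raton, 1992.

\bibitem{GMZ} P.~Gidoni, M.~Morandotti, and M.~Zoppello: \emph{Gait controllability of length-changing slender microswimmers}. arXiv:2405.11961 (2024).

\bibitem{GH} J.~Gray and G.~J.~Hancock: \emph{The propulsion of sea-urchin spermatozoa}. J. Exp. Biol. \textbf{32} (1955), 802--814.

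\bibitem{IHM} K.~Ishimoto, J.~Herault, and C.~Moreau: \emph{Bending-compression coupling in extensible slender microswimmers}. arXiv:2504.09417 (2025).

\bibitem{LK} J.-S.~Li and N.~Khaneja: \emph{Ensemble control of Bloch equations}. IEEE Trans. Automat. Control \textbf{54}(3) (2009), 528--536.

\bibitem{MNHI} C.~Moreau, Y.~Nishigami, J.~Herault, and K.~Ishimoto: \emph{Lacrymaria-like dynamics: compression and length change in active slender bodies}. arXiv:2611.27577 (2026).

\bibitem{PL} O.~S.~Pak and E.~Lauga: \emph{Extensibility enables locomotion under isotropic drag}. Phys. Fluids \textbf{23} (2011), 081702.

\bibitem{Phelps} R.~R.~Phelps: \emph{Lectures on Choquet's theorem}. Second edition. Lecture Notes in Math. \textbf{1757}, Springer, Berlin, 2001.

\bibitem{Purcell} E.~M.~Purcell: \emph{Life at low Reynolds number}. Amer. J. Phys. \textbf{45} (1977), 3--11.

\end{thebibliography}

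\end{document}
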